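# Polyhedrality and continuity of KKT multipliers along weak sharp solutions in convex-composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether KKT multipliers can be chosen continuously along a set of weak sharp solutions of a convex-composite problem. For finite polyhedral outer functions and analytic inner maps on a Banach space, we show without any constraint qualification that, locally, the multipliers can be chosen analytically and the solution set is a full-dimensional piece of an analytic manifold. When the numbers of variables and constraints are unrestricted, each of these properties characterizes polyhedrality among semialgebraic sublinear outer functions. As an application, we consider polynomial programs on a box whose solutions are interior to the box. Their reformulation-linearization bounds converge geometrically if all solutions are weak sharp. Under the constant rank constraint qualification, they converge at best polynomially otherwise.

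**Keywords** Convex-composite optimization · Weak sharp solution · KKT multiplier · Error bound · Linear programming hierarchy

**Mathematics Subject Classification** 90C31 · 90C46 · 90C23 · 49J52

## 1 Introduction

Let $X$ and $Y$ be Banach spaces and consider the problem

$$\min\ \phi_0(x)\quad\text{s.t. }\ \phi_i(x)\le 0,\quad i=1,\dots,m. \tag{1.1}$$

Here $\phi_i=\psi_i\circ f_i$, the inner maps $f_i:X\to Y$ are smooth, and the outer functions $\psi_i:Y\to\mathbb R$ are continuous and convex. Write $\Omega$ for the feasible set and put $S_{\bar x}:=\{x\in\Omega:\phi_0(x)\le\phi_0(\bar x)\}$. Building on the weak sharp minima of Burke and Ferris [6], Zheng and Ng [17] call $\bar x\in\Omega$ a *local weak sharp solution* of (1.1) if there are $\eta,\tau,\delta>0$ with

$$\eta\, d(x,S_{\bar x})\le \phi_0(x)-\phi_0(\bar x)+\tau\sum_{i=1}^m[\phi_i(x)]_+\qquad\forall x\in B(\bar x,\delta). \tag{1.2}$$

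They showed that their quasi-strong KKT$^+$ condition is sufficient for (1.2), and that a version with Fréchet normals is necessary. Further dual criteria and multiplier estimates under error bounds are given in [11, 16].

These results supply multipliers at one solution at a time. Denote the set of KKT multipliers at $u\in\Omega$ by

$$\Lambda(u):=\Big\{t\in\mathbb R^m_+:\ 0\in\partial\phi_0(u)+\sum_{i=1}^m t_i\,\partial\phi_i(u),\ \ t_i\phi_i(u)=0\ \ \forall i\Big\}.$$

For a convex problem, $\Lambda(u)$ is the same set at all solutions [14, Sect. 28]. We ask what remains of this fact in the convex-composite case:

*Can one choose $t(u)\in\Lambda(u)$ continuously as $u$ moves through the solution set near a local weak sharp solution?*

Two examples show what has to be assumed. Both have the form "minimize $z$ subject to $g_1(x)\le z$ and $g_2(x)\le z$", so both satisfy the Mangasarian–Fromovitz condition.

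(a) Let $g_1(x)=-e^{-1/x}$ for $x>0$, $g_1(x)=0$ for $x\le0$, and $g_2(x)=g_1(-x)$. The solutions $(x,0)$ are weak sharp. The unique multiplier is $(0,1)$ for $x>0$ and $(1,0)$ for $x<0$. So $C^\infty$ data are not enough.

(b) Let $g_1(x)=x_2^2(x_1^2-x_2^2)$ and $g_2(x)=x_1^2(x_2^2-x_1^2)$. Both coordinate axes of the plane $z=0$ consist of solutions. Away from the origin, the unique multiplier is $(1,0)$ on one axis and $(0,1)$ on the other. So polynomial data are not enough without weak sharpness.

In Sect. 3 we prove that the answer is positive when the $f_i$ are analytic and the $\psi_i$ are polyhedral. This covers analytic nonlinear programs and finite minimax and $\ell^1$ problems. For a nonlinear program, (1.2) yields analytic functions $t_i\ge0$ such that

$$\phi_0(x)+\sum_{i=1}^m t_i(x)\phi_i(x)=\phi_0(\bar x)\qquad\text{for all $x$ near $\bar x$}.$$

Moreover, $S_{\bar x}$ is locally the closure of an open subset of an analytic manifold. Constant rank conditions are known to imply error bounds [1, 10], and our result goes in the opposite direction. Its closest relatives concern equations, where an error bound forces a manifold of solutions; see Feehan [7] and Rebjock and Boumal [13]. Also related is a positivity certificate of Burgdorf, Scheiderer and Schweighofer [5, Theorem 7.6] for polynomials with nonisolated zeros and first-order growth. There, nonsingularity and an ideal membership are assumed. Here their local counterparts follow from (1.2).

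In Sect. 4 we prove that polyhedrality is the exact dividing line among semialgebraic sublinear outer functions. For every nonpolyhedral function of this class, we construct a weak sharp problem with polynomial inner maps that satisfies the Mangasarian–Fromovitz condition and has no continuous choice of multipliers. The manifold property fails for the same problem.

In Sect. 5 we apply the multiplier identity to the reformulation-linearization hierarchy [15] for polynomial programs whose solutions lie in the interior of a box. Linear programming hierarchies of this kind generally do not terminate [9], and the recent degree bounds in [8] give polynomial convergence rates. The faster convergence proved for sum-of-squares hierarchies in [3, 12] rests on second-order conditions. We show that weak sharpness gives geometric convergence of the linear programming bounds, for solution sets of any dimension. Under the constant rank constraint qualification, weak sharpness is also necessary for any rate faster than polynomial.

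## 2 Preliminaries

We write $B(x,\delta)$ for an open ball, $[a]_+=\max\{a,0\}$, and $\partial$ for the Clarke subdifferential. If (1.2) holds, each $u\in S_{\bar x}\cap B(\bar x,\delta)$ satisfies $\phi_0(u)=\phi_0(\bar x)$ and locally minimizes $\phi_0+\tau\sum_i[\phi_i]_+$. Hence $\Lambda(u)\ne\emptyset$.

A *multiplier selection near $\bar x$* is a map $t:V\to\mathbb R^m$, defined on a neighborhood $V$ of $\bar x$, with $t(u)\in\Lambda(u)$ for all $u\in S_{\bar x}\cap V$. A set $S$ *fills a manifold at $\bar x\in S$* if there are an open neighborhood $V$ of $\bar x$ and a connected $C^\infty$ submanifold $M\supset S\cap V$ such that the interior of $S\cap V$ relative to $M$ is dense in $S\cap V$.

A function is *polyhedral* if it is the maximum of finitely many continuous affine functions. "Analytic" means real analytic. We use the inverse function theorem and the identity theorem for analytic maps on Banach spaces. We also use that a semialgebraic function on $\mathbb R^d$ is analytic on a dense open semialgebraic set, and that such a set has finitely many components [4].

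The first lemma is Stiemke's theorem of the alternative.

**Lemma 2.1** *If a linear subspace $R$ of $\mathbb R^q$ meets $-\mathbb R^q_+$ only at $0$, then $R^\perp$ contains a vector whose entries are all positive.*

For $a\in\mathbb R^n$, let $\mathcal O$ be the ring of rational functions whose denominators do not vanish at $a$, and let $\mathfrak m$ be its maximal ideal. Then $\mathcal O/\mathfrak m^k$ is the finite-dimensional space of Taylor polynomials of order $k-1$ at $a$. Krull's intersection theorem and the Artin–Rees lemma [2, Chap. 10] give the following.

**Lemma 2.2** *Every ideal $\mathfrak a$ of $\mathcal O$ satisfies $\bigcap_k(\mathfrak a+\mathfrak m^k)=\mathfrak a$, and $\mathfrak a\cap\mathfrak m^k\subset\mathfrak m\mathfrak a$ for large $k$.*

A finite system of $C^2$ equations and inequalities on $\mathbb R^n$ satisfies the *constant rank constraint qualification* (CRCQ) at a feasible point $\bar x$ if every subfamily of the constraints active at $\bar x$ has gradients of constant rank near $\bar x$.

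**Lemma 2.3** (see [10]) *Under CRCQ at $\bar x$, the distance to the feasible set is bounded near $\bar x$ by a constant multiple of the sum of the constraint violations.*

## 3 Analytic multipliers and weak sharp solutions

We begin with systems of inequalities. Let $h_1,\dots,h_q:X\to\mathbb R$ be continuous, let $S:=\{x:h_j(x)\le0\ \forall j\}$, and let $\bar x\in S$. Suppose that the $h_j$ are analytic on $U:=B(\bar x,\delta)$ and that, for some $\eta>0$,

$$\eta\, d(x,S)\le\sum_{j=1}^q[h_j(x)]_+\qquad\forall x\in U. \tag{3.1}$$

For an index set $J$, put $h_J:=(h_j)_{j\in J}$. For $u\in S\cap U$, let

$$I(u):=\{j:h_j(u)=0\},\qquad c(u):=\operatorname{rank}h_{I(u)}'(u).$$

Call $u$ *regular* if $I(\cdot)$ and $c(\cdot)$ are constant on a neighborhood of $u$ in $S$.

Regular points are dense in $S\cap U$. Indeed, in a nonempty relatively open subset, pick a point with the fewest active indices. Near it, $I(\cdot)$ is constant on $S$. In this smaller open set, a point of largest rank is regular, because rank is lower semicontinuous.

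The next lemma adapts an argument known for equations (cf. [7, 13]).

**Lemma 3.1** *Let $u$ be regular and $A:=h'_{I(u)}(u)$. Let $J\subset I(u)$ consist of $c(u)$ indices for which the $h_j'(u)$ are linearly independent. Then $S$ coincides with $\{h_J=0\}$ near $u$, and*

$$\eta\, d(v,\ker A)\le\sum_{j\in I(u)}[(Av)_j]_+\qquad\forall v\in X. \tag{3.2}$$

*Proof* The subspace $E:=\ker A$ has finite codimension. Let $\pi$ be a continuous projection onto it. The map $x\mapsto(\pi(x-u),h_J(x))$ is a diffeomorphism near $u$. So $\{h_J=0\}$ is locally parametrized by an analytic map $\chi$ on a ball in $E$, with $\pi(\chi(e)-u)=e$ and $\chi(e)=u+e+o(\|e\|)$.

Let $w\in S$ be close to $u$. By regularity, $w=\chi(e')$ for some $e'$, and each $h_j'(w)$ with $j\in I(u)$ is a linear combination of the $h_l'(w)$, $l\in J$. Thus $h_j\circ\chi$ and its derivative vanish at $e'$. Taylor's formula gives

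$$|h_j(x)|\le L\|x-w\|^2\qquad(j\in I(u))$$

for all $x=\chi(e)$ close to $u$, with $L$ independent of $x$ and $w$. The other $h_j$ are negative near $u$. Taking the infimum over $w$ and using (3.1), we get $\eta\, d(x,S)\le qL\,d(x,S)^2$. Hence $x\in S$ when $x$ is close enough to $u$. This proves the first assertion.

It follows that $d(w-u,E)=o(\|w-u\|)$ as $w\to u$ in $S$. Therefore $d(u+tv,S)\ge t\,d(v,E)-o(t)$ as $t\downarrow0$. Substituting $x=u+tv$ in (3.1) and dividing by $t$ gives (3.2) in the limit. ∎

**Theorem 3.1** *Suppose that the $h_j$ are analytic on $U$ and that (3.1) holds. Let $I$ be the set of indices $j$ such that $h_j$ vanishes on a neighborhood of $\bar x$ in $S$. Then $\bar x$ has an open neighborhood $V$ with the following properties.*

(i) *$M:=\{x\in V:h_I(x)=0\}$ is a connected analytic submanifold, and its codimension equals $\operatorname{rank}h_I'(x)$ for all $x\in M$.*

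(ii) *There are analytic functions $\lambda_j:V\to(0,+\infty)$, $j\in I$, with $\sum_{j\in I}\lambda_jh_j=0$ on $V$.*

(iii) *$S\cap V\subset M$, and $\{x\in M:h_j(x)<0\ \forall j\notin I\}$ is a dense subset of $S\cap V$.*

*Proof* Take any sequence of regular points $u_k\to\bar x$. After passing to a subsequence, $I(u_k)=I'$ and $c(u_k)=c$ do not depend on $k$. Put $A_k:=h_{I'}'(u_k)$ and $A:=h'_{I'}(\bar x)$. We may also assume that the $c$-dimensional subspaces $A_k(X)$ of $\mathbb R^{I'}$ converge to a $c$-dimensional subspace $R$.

We first show that the rank does not drop in the limit. Let $y\in R$ and choose $y^k\in A_k(X)$ with $y^k\to y$. By (3.2), there are $v_k\in X$ with

$$A_kv_k=y^k,\qquad \eta\|v_k\|\le2\sum_j[y^k_j]_+ .$$

Since $\|A_k-A\|\to0$ and $(v_k)$ is bounded, $Av_k\to y$. The finite-dimensional space $A(X)$ is closed, so $R\subset A(X)$. As $\operatorname{rank}A\le c$, we have $A(X)=R$. Moreover, if $y\le0$, then $v_k\to0$ and so $y=0$. Lemma 2.1 now gives numbers $\mu_j>0$ with

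$$\sum_{j\in I'}\mu_jh_j'(\bar x)=0. \tag{3.3}$$

Choose $J\subset I'$ with $|J|=c$ such that the $h_j'(\bar x)$, $j\in J$, are independent. Let $\pi$ be a continuous projection onto $\ker A$. The map $\Phi(x):=(\pi(x-\bar x),h_J(x))$ is an analytic diffeomorphism of a neighborhood $V\subset U$ of $\bar x$ onto a product of open balls centered at the origin. Let $M:=\{x\in V:h_J(x)=0\}$.

For large $k$, Lemma 3.1 applies at $u_k$ with this set $J$. Hence $M$ coincides with $S$ near $u_k$, and by regularity $h_{I'}$ vanishes on a nonempty open subset of $M$. By the identity theorem, $h_{I'}$ vanishes on all of $M$. This proves (i) with $I'$ in place of $I$.

The function $h:=\sum_{j\in I'}\mu_jh_j$ vanishes on $M$. Therefore $h=\sum_{j\in J}\rho_jh_j$, where

$$\rho_j(\Phi^{-1}(e,y)):=\int_0^1\frac{\partial(h\circ\Phi^{-1})}{\partial y_j}(e,ty)\,dt .$$

Each $\rho_j$ is analytic near $\bar x$, and $\rho_j(\bar x)=0$ by (3.3). Put $\lambda_j:=\mu_j-\rho_j$ for $j\in J$ and $\lambda_j:=\mu_j$ for $j\in I'\setminus J$. After shrinking the balls, we obtain (ii) with $I'$ in place of $I$.

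On $S\cap V$, all terms of the identity $\sum_{j\in I'}\lambda_jh_j=0$ are nonpositive, so all of them vanish. Thus $S\cap V\subset M$ and $I'\subset I$. Also $I\subset I(u_k)=I'$ for large $k$. Hence $I'=I$.

Since the initial sequence was arbitrary, every regular point sufficiently close to $\bar x$ has active set $I$. After shrinking $V$ once more, (iii) follows from the density of the regular points. ∎

*Remark* The set $S$ need not be a manifold with corners, and CRCQ need not hold. For example, the system $0\le x_2\le x_1^2$ satisfies (3.1) at the origin.

Now return to (1.1). If $\psi_i$ is polyhedral and $f_i$ is analytic near $\bar x$, then $\phi_i=\max_j a_{ij}$, where the $a_{ij}$ are the compositions of $f_i$ with the affine pieces of $\psi_i$.

**Theorem 3.2** *Suppose that each $\psi_i$ is polyhedral and each $f_i$ is analytic near a local weak sharp solution $\bar x$ of (1.1). Then $S_{\bar x}$ fills an analytic manifold at $\bar x$. Moreover, there are analytic functions $\lambda_{ij}$ near $\bar x$, each either positive or identically zero, such that*

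$$\sum_j\lambda_{0j}\equiv1,\qquad \sum_{i=0}^m\sum_j\lambda_{ij}\,a_{ij}\equiv\phi_0(\bar x), \tag{3.4}$$

*and $t_i:=\sum_j\lambda_{ij}$ $(1\le i\le m)$ is a multiplier selection near $\bar x$.*

*Proof* Put $h_{0j}:=a_{0j}-\phi_0(\bar x)$ and $h_{ij}:=a_{ij}$ for $i\ge1$. The system $h_{ij}\le0$ has solution set $S_{\bar x}$, and (1.2) implies (3.1) with a possibly smaller $\eta$. Apply Theorem 3.1. Parts (i) and (iii) give the first assertion.

At every $u\in S_{\bar x}$ near $\bar x$ we have $\phi_0(u)=\phi_0(\bar x)$, so some $h_{0j}$ is active. By part (iii), $I$ contains an index $(0,j)$. Take the functions from part (ii), set $\lambda_{ij}=0$ outside $I$, and divide all of them by $\sum_j\lambda_{0j}>0$. This gives (3.4).

Let $u\in S_{\bar x}$ be near $\bar x$. For $(i,j)\in I$ we have $h_{ij}(u)=0$. Hence $a_{ij}(u)=\phi_i(u)$ and $a_{ij}'(u)\in\partial\phi_i(u)$, and $\phi_i(u)=0$ if $i\ge1$. Differentiating $\sum\lambda_{ij}h_{ij}=0$ at $u$ yields $\sum\lambda_{ij}(u)a_{ij}'(u)=0$. Since the subdifferentials are convex, $t(u)\in\Lambda(u)$. ∎

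By [17, Theorem 4.1], Theorem 3.2 applies in particular when such a problem satisfies the quasi-strong KKT$^+$ condition around $\bar x$.

## 4 Relationship between continuous multipliers and polyhedrality

Let $\psi:\mathbb R^d\to\mathbb R$ be sublinear. By a *$\psi$-problem* we mean a problem (1.1) on a finite-dimensional space, with any number of constraints, in which

$$\phi_i(x)=\psi(w_i(x))+a_i(x)$$

for polynomial maps $w_i$ and polynomials $a_i$. Thus the constraints are conic constraints for the cone $\operatorname{epi}\psi$.

For the Euclidean norm, the identity $\|(x_1^2-x_2^2,2x_1x_2)\|=x_1^2+x_2^2$ shows that a polynomial map can wind around the boundary of this cone. For the $\ell^4$ norm on the plane no such map exists, because its unit circle has no rational parametrization. To handle all cases, we multiply the conic constraint by polynomials and linearize, as in [15].

**Theorem 4.1** *Let $\psi:\mathbb R^d\to\mathbb R$ be sublinear, semialgebraic and not polyhedral. Then there is a $\psi$-problem with a solution $\bar x$ such that:*

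(i) *the inequality in (1.2) holds on the whole space;*

(ii) *in some direction, all of $\phi_1,\dots,\phi_m$ have negative directional derivatives at $\bar x$;*

(iii) *there are $t\ne t'$ such that every neighborhood of $\bar x$ contains solutions $u,u'$ with $\Lambda(u)=\{t\}$ and $\Lambda(u')=\{t'\}$;*

(iv) *$S_{\bar x}$ does not fill a manifold at $\bar x$.*

*Proof* **Step 1: an algebraic arc.** The function $\psi$ is analytic on a dense open set with finitely many components. If its Hessian vanished there, then by convexity and continuity $\psi$ would be the maximum of its finitely many affine pieces. So there are $b,e\in\mathbb R^d$ such that $\psi$ is analytic near $b$ and

$$\kappa(s):=\psi(b+se)\quad\text{satisfies}\quad\kappa''(0)>0 .$$

Since $\kappa$ is semialgebraic and analytic near $0$, some nonzero polynomial $P(s,y)$ satisfies $P(s,\kappa(s))=0$ near $0$. If $P$ has least degree, then $P_y(s,\kappa(s))\not\equiv0$. Moving $b$ slightly along $e$ and rescaling $P$, we may assume that $P_y(p_0)=1$, where $p_0:=(0,\kappa(0))$. Multiplying $P$ by $1+c(y-\kappa(0))$ with $c$ large, we may also assume that $P_{yy}(p_0)>0$. Let $D\ge2$ be the degree of the resulting polynomial.

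Let $\mathcal V$ and $\mathcal W$ be the spaces of polynomials in $(s,y)$ of degree at most $D$ and $D-1$, respectively. Let $\mathcal V_0\subset\mathcal V$ consist of the polynomials in $s$ alone. For $\sigma$ near $0$, the tangent line to the graph of $\kappa$ at $\sigma$ is the zero set of

$$\ell_\sigma(s,y):=y-\kappa(\sigma)-\kappa'(\sigma)(s-\sigma).$$

Division by $\ell_\sigma$ gives $\mathcal V=\ell_\sigma\mathcal W\oplus\mathcal V_0$. Thus there is a unique $q_\sigma\in\mathcal W$, continuous in $\sigma$, with $P-\ell_\sigma q_\sigma\in\mathcal V_0$. Differentiating in $y$ at $p_0$, we find

$$q_0(p_0)=1,\qquad \partial_yq_0(p_0)=\tfrac12P_{yy}(p_0)>0 .$$

Let $m:=\dim\mathcal W$. In the affine hyperplane $\{\mu\in\mathcal W:\mu(p_0)=1\}$, choose an $(m-1)$-simplex with barycenter $q_0$. Take it so small that its vertices $\mu_1,\dots,\mu_m$ satisfy $\partial_y\mu_i(p_0)>0$. These vertices form a basis of $\mathcal W$. Writing $q_\sigma=\sum_i\lambda_i(\sigma)\mu_i$, we have $\lambda_i(0)=1/m$ and

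$$P-\sum_{i=1}^m\lambda_i(\sigma)\,\ell_\sigma\mu_i\in\mathcal V_0. \tag{4.1}$$

Fix $\varepsilon>0$ so small that, for all $\sigma\in[0,\varepsilon]$, the function $\psi$ is analytic near $b+\sigma e$ and

$$P(\sigma,\kappa(\sigma))=0,\quad\kappa''(\sigma)>0,\quad\mu_i(\sigma,\kappa(\sigma))>0,\quad \tfrac1{2m}\le\lambda_i(\sigma)\le1 .$$

**Step 2: the problem.** For $\omega\in\mathbb R^2$, put

$$T(\omega):=(\omega_1^2+\omega_2^2)^D,\qquad \sigma(\omega):=\frac{\varepsilon\,\omega_1^2}{\omega_1^2+\omega_2^2},\qquad\sigma(0):=0 .$$

Then $T\sigma^k$ is a polynomial in $\omega$ for $0\le k\le D$. Let $X:=\mathbb R^2\times\mathcal W^*$. Since $\mathcal V=\mathcal V_0\oplus y\mathcal W$, each $x=(\omega,\xi)\in X$ determines a functional $z_x\in\mathcal V^*$ by

$$z_x(s^k):=T(\omega)\sigma(\omega)^k\quad(0\le k\le D),\qquad z_x(y\mu):=\xi(\mu)\quad(\mu\in\mathcal W).$$

The map $x\mapsto z_x$ is polynomial. Define a $\psi$-problem by

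$$\phi_0(x):=z_x(P),\qquad \phi_i(x):=\psi\big(z_x(\mu_i)\,b+z_x(s\mu_i)\,e\big)-z_x(y\mu_i)\quad(1\le i\le m),$$

and let $\bar x:=0$.

Given $\omega$, write $\sigma=\sigma(\omega)$ and define $\zeta(\omega)\in\mathcal W^*$ by

$$\zeta(\omega)(\mu):=T(\omega)\,\kappa(\sigma)\,\mu(\sigma,\kappa(\sigma)).$$

For $u=(\omega,\zeta(\omega))$, the functional $z_u$ is $T(\omega)$ times evaluation at $(\sigma,\kappa(\sigma))$. Hence $\phi_0(u)=0$. By positive homogeneity of $\psi$, also $\phi_i(u)=0$ for $i\ge1$.

**Step 3: weak sharpness.** Put $v_\sigma:=\nabla\psi(b+\sigma e)$. Sublinearity gives $\psi\ge\langle v_\sigma,\cdot\rangle$ and $\langle v_\sigma,b+\sigma e\rangle=\kappa(\sigma)$. We also have $\langle v_\sigma,e\rangle=\kappa'(\sigma)$. Consequently, for every $z\in\mathcal V^*$,

$$\langle v_\sigma,\ z(\mu_i)b+z(s\mu_i)e\rangle-z(y\mu_i)=-z(\ell_\sigma\mu_i). \tag{4.2}$$

Let $x=(\omega,\xi)$, $\sigma=\sigma(\omega)$, $u=(\omega,\zeta(\omega))$ and $\Delta:=z_x-z_u$. The functional $\Delta$ vanishes on $\mathcal V_0$, while $z_u$ vanishes on $P$ and on $\ell_\sigma\mathcal W$. Put $\Delta_i:=\Delta(\ell_\sigma\mu_i)$. By (4.1) and (4.2),

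$$\phi_0(x)=\sum_i\lambda_i(\sigma)\Delta_i,\qquad\phi_i(x)\ge-\Delta_i .$$

It follows that

$$\phi_0(x)+2\sum_i[\phi_i(x)]_+\ \ge\ \frac1{2m}\sum_i|\Delta_i|\ \ge\ \eta\,\|\xi-\zeta(\omega)\|$$

for some $\eta>0$ independent of $x$. For the last inequality, note that $\Delta\mapsto\sum_i|\Delta(\ell_\sigma\mu_i)|$ is a norm on the annihilator $\mathcal V_0^\perp$ which depends continuously on $\sigma\in[0,\varepsilon]$. Therefore $S_{\bar x}$ is the graph of $\zeta$, and (i) holds.

**Step 4: the multipliers.** The functional $p\mapsto\partial_yp(p_0)$ vanishes on $\mathcal V_0$, so it equals $z_x$ for some $x=(0,\xi)$. With $\alpha_i:=\partial_y\mu_i(p_0)>0$, we get

$$\phi_i(rx)=r\big(\psi(\alpha_ib)-1-\kappa(0)\alpha_i\big)=-r\qquad(r\ge0,\ i\ge1).$$

This proves (ii).

Let $u=(\omega,\zeta(\omega))$ with $\omega\ne0$. All the $\phi_i$ are analytic near $u$, since the argument of $\psi$ in $\phi_i(u)$ is a positive multiple of $b+\sigma e$. Variations of $\xi$ correspond to arbitrary variations of $z_x$ in $\mathcal V_0^\perp$. By (4.2), any $t\in\Lambda(u)$ therefore satisfies

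$$P-\sum_it_i\ell_\sigma\mu_i\in\mathcal V_0 .$$

Since $\Lambda(u)\neq\emptyset$ by (i), comparison with (4.1) gives $\Lambda(u)=\{\lambda(\sigma(\omega))\}$. This multiplier equals $\lambda(\varepsilon)$ on the punctured $\omega_1$-axis and $\lambda(0)$ on the punctured $\omega_2$-axis.

If $\lambda(\varepsilon)=\lambda(0)$, then $(\ell_\varepsilon-\ell_0)q_0\in\mathcal V_0$. But $\ell_\varepsilon-\ell_0$ is a nonzero polynomial in $s$, and $q_0$ depends on $y$. This contradiction proves (iii).

**Step 5: the solution set.** The map $\zeta$ is analytic off the origin and positively homogeneous of degree $2D$. So it is $C^1$, with $\zeta'(0)=0$.

Suppose that its graph fills a manifold $M$ at $0$. Then $\dim M=2$, so the graph is open in $M$ near $0$, and the tangent space of $M$ at $0$ is $\mathbb R^2\times\{0\}$. Hence $\zeta$ is $C^\infty$ at $0$. By homogeneity, its components are forms of degree $2D$. They are even in each variable, so they are forms of degree $D$ in $(\omega_1^2,\omega_2^2)$.

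Apply this to $\zeta(\omega)(1)$ and $\zeta(\omega)(y^{D-1})$ on the unit circle. We find that both $\kappa$ and $\kappa^D$ are polynomials of degree at most $D$ on $[0,\varepsilon]$. Then $\kappa$ is affine there, contrary to $\kappa''>0$. This proves (iv). ∎

**Theorem 4.2** *For a semialgebraic sublinear function $\psi:\mathbb R^d\to\mathbb R$, the following are equivalent.*

(i) *$\psi$ is polyhedral.*

(ii) *Every $\psi$-problem has an analytic multiplier selection near each local weak sharp solution.*

(iii) *Every $\psi$-problem has a continuous multiplier selection near each local weak sharp solution.*

(iv) *For every $\psi$-problem and each local weak sharp solution $\bar x$, the set $S_{\bar x}$ fills a manifold at $\bar x$.*

*Proof* Theorem 3.2, applied with the outer function $(y,a)\mapsto\psi(y)+a$, shows that (i) implies (ii) and (iv). Clearly (ii) implies (iii). By Theorem 4.1, each of (iii) and (iv) implies (i). ∎

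*Remark* Among the $\ell^p$ norms on $\mathbb R^d$ with $d\ge2$ and $p\ge 1$ rational or infinite, these properties hold exactly for $p=1$ and $p=\infty$. They fail for the largest eigenvalue of symmetric matrices of order at least two. We make no claim of necessity for outer functions that are not sublinear or not semialgebraic.

## 5 Applications to linear programming relaxations of polynomial programs

In this section $\phi_0,\dots,\phi_m$ are polynomials on $\mathbb R^n$ of degree at most $D$, where $D\ge1$. We add the constraint $x\in C:=[0,1]^n$ to (1.1). We assume that the resulting problem is feasible and that its global solutions lie in $(0,1)^n$, so that $C$ plays no role in (1.2). Let $v$ be the optimal value.

Let $\mathcal B_r$ be the convex cone generated by the Bernstein polynomials

$$b_{r,\alpha}(x):=\prod_{l=1}^n\binom r{\alpha_l}x_l^{\alpha_l}(1-x_l)^{r-\alpha_l},\qquad\alpha\in\{0,\dots,r\}^n .$$

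These sum to $1$. Moreover, $\mathcal B_r\subset\mathcal B_{r+1}$ and $\mathcal B_r\mathcal B_k\subset\mathcal B_{r+k}$. For $r\ge D$, define

$$v_r:=\sup\Big\{\gamma:\ \phi_0-\gamma+\sum_{i=1}^m\lambda_i\phi_i\in\mathcal B_r\ \text{ for some }\lambda_i\in\mathcal B_r\Big\},\qquad e_r:=v-v_r .$$

Up to a bounded shift of $r$, this linear program is the dual of the reformulation-linearization relaxation that multiplies each constraint by the bound-factor products $b_{r,\alpha}$. The errors $e_r$ are finite, nonnegative and nonincreasing.

We will glue local identities with a partition of unity, an idea used for sums of squares in [3]. The following lemma provides a partition that respects the cones $\mathcal B_r$.

**Lemma 5.1** *Let $K_1,\dots,K_L\subset C$ be nonempty compact sets covering $C$. For each $l$, let $\mathcal P_l$ be a finite set of polynomials that are positive on $K_l$ and have degree at most $k$ in each variable. Then there is $c>0$ such that, for all large $N$, there are $w_l\in\mathcal B_N$ with*

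$$\sum_lw_l=1,\qquad w_l\,p+e^{-cN}\in\mathcal B_{N+k}\quad\forall p\in\mathcal P_l .$$

*Proof* Use the maximum norm. Choose $\delta>0$ so that each $p\in\mathcal P_l$ is at least $\delta$ within distance $\delta$ of $K_l$. Write $p=\sum_jp_jb_{k,j}$, and let $A$ bound all the $|p_j|$. Choose $\theta>0$ with $A(e^{2k\theta}-1)\le\delta/2$. Put

$$c_l(\alpha):=\frac{\exp(-\theta N\,d(\alpha/N,K_l))}{\sum_{l'}\exp(-\theta N\,d(\alpha/N,K_{l'}))},\qquad w_l:=\sum_\alpha c_l(\alpha)\,b_{N,\alpha}.$$

The denominator is at least $1$, and $c_l(\alpha)\le e^{2k\theta}c_l(\alpha')$ whenever $\|\alpha-\alpha'\|\le k$. The coefficient of $b_{N+k,\beta}$ in $w_lp$ is

$$\sum_jH(\beta,j)\,c_l(\beta-j)\,p_j,\qquad H(\beta,j):=\prod_{i=1}^n\frac{\binom N{\beta_i-j_i}\binom k{j_i}}{\binom{N+k}{\beta_i}}, \tag{5.1}$$

where $j$ runs over the indices with $H(\beta,j)>0$. We have $\sum_jH(\beta,j)=1$. The sum $\sum_jH(\beta,j)p_j$ is the Bernstein coefficient of $p$ in degree $N+k$. As one checks on monomials, it equals $p(\beta/(N+k))+O(1/N)$, uniformly in $\beta$.

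If $d(\beta/(N+k),K_l)\le\delta$, fix one index $j_0$ of the sum. The coefficient (5.1) is then at least $c_l(\beta-j_0)\,(\delta/2-O(1/N))$, which is nonnegative for large $N$. Otherwise, for large $N$, its absolute value is at most $Ae^{-\theta\delta N/2}$. So $c:=\theta\delta/3$ has the required property. ∎

**Theorem 5.1** *Under the assumptions of this section, consider the following statements.*

(i) *Every global solution is a local weak sharp solution.*

(ii) *Near every global solution $\bar x$ there is an identity $\phi_0+\sum_{i\in I}\lambda_i\phi_i\equiv v$, where $I$ is a set of constraints active at $\bar x$ and the $\lambda_i$ are positive and analytic.*

(iii) *$e_r=O(\rho^r)$ for some $\rho\in(0,1)$.*

(iv) *There are no $c,k>0$ such that $e_r\ge c\,r^{-k}$ for all $r\ge D$.*

*Then* (i)⇒(ii)⇔(iii)⇔(iv). *If CRCQ holds at every global solution, all four statements are equivalent.*

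*Proof* Put $f:=\phi_0-v$, $g_0:=1$ and $g_i:=-\phi_i$ for $i\ge1$. Theorem 3.2 gives (i)⇒(ii), and (iii)⇒(iv) is clear.

(ii)⇒(iii). We claim that for each $a\in C$ there are polynomials $s,p_0,\dots,p_m$ such that

$$sf=\sum_{i=0}^mp_ig_i,\qquad s(a)>0,\qquad\text{each }p_i\equiv0\text{ or }p_i(a)>0. \tag{5.2}$$

If $f(a)>0$, use $f=fg_0$. If $g_i(a)<0$ for some $i$, use $f=(f-cg_i)g_0+cg_i$ with $c$ large. In the remaining case, $a$ is a global solution. Let $\mathfrak a\subset\mathcal O$ be generated by the $g_i$, $i\in I$. Truncating the Taylor series of the $\lambda_i$ in (ii) shows that

$$f-\sum_{i\in I}\lambda_i(a)g_i\in\mathfrak m\mathfrak a+\mathfrak m^k\qquad\forall k .$$

By Lemma 2.2, this element lies in $\mathfrak m\mathfrak a$. Clearing denominators gives (5.2).

Multiply (5.2) by a small positive constant so that $1\pm s\in\mathcal B_k$ for some $k$. Put $t:=1-s$ and $q:=1-s(a)/2\in(0,1)$. The polynomial $q-t$ and the nonzero $p_i$ are positive on a compact neighborhood of $a$ in $C$. Cover $C$ by finitely many such neighborhoods. Take $k$ large enough for all the polynomials involved, including $f$ and the $g_i$, and apply Lemma 5.1.

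Fix one member of the cover, with weight $w$, and put $\varepsilon:=e^{-cN}$. For an integer $d\ge1$, let $r:=N+k(d+1)$. Write $p\preceq p'$ if $p'-p\in\mathcal B_r$. Put

$$G:=\sum_{j=0}^{d-1}t^j,\qquad G':=\sum_{j=0}^{d-1}q^{d-1-j}t^j .$$

Since $t$ and $2-t$ lie in $\mathcal B_k$, both $G$ and $G'$ lie in $\mathcal B_{kd}$ and are $\preceq2^d$. From $w(q^d-t^d)=w(q-t)G'\succeq-\varepsilon G'$ and $w\preceq1$, we obtain

$$wt^d\preceq q^d+2^d\varepsilon .$$

Since $1-t^d=sG$, identity (5.2) gives

$$wf=\sum_{i=0}^m(wp_i+\varepsilon)\,G\,g_i+wt^df-\varepsilon G\sum_{i=0}^mg_i .$$

Choose $A>0$ such that $A+f$ and $A-\sum_ig_i$ lie in $\mathcal B_k$. The sum of the last two terms is then $\succeq-A(q^d+2^{d+1}\varepsilon)$. Hence

$$wf+A(q^d+2^{d+1}\varepsilon)\in\sum_{i=0}^m\mathcal B_r\,g_i .$$

Take $N=N_0d$, where the integer $N_0$ satisfies $e^{-cN_0}\le1/4$, and add these inclusions over the cover. This shows that $e_{(N_0+k)d+k}$ decays geometrically in $d$. Monotonicity of $e_r$ gives (iii).

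(iv)⇒(ii). By (iv) and monotonicity, there are $r_\nu\to\infty$ with $e_{r_\nu}<\varepsilon_\nu:=r_\nu^{-\nu}$. Hence

$$f+\varepsilon_\nu=\sum_{i=0}^m\lambda_i^\nu g_i,\qquad\lambda_i^\nu\in\mathcal B_{r_\nu}. \tag{5.3}$$

Call a sequence in a finite-dimensional space *negligible* if it is $O(r_\nu^{-k})$ for every $k$. Let $\bar x$ be a global solution. As $\bar x\in(0,1)^n$, Leibniz's rule applied to the $b_{r,\alpha}$ gives constants $c_\beta$ with

$$|\partial^\beta\lambda(\bar x)|\le c_\beta\, r^{|\beta|}\lambda(\bar x)\qquad\forall\lambda\in\mathcal B_r. \tag{5.4}$$

After passing to subsequences, there are a set $I$ and a number $k_0$ such that $\lambda_i^\nu(\bar x)\ge r_\nu^{-k_0}$ for $i\in I$, while $\lambda_i^\nu(\bar x)$ is negligible for $i\notin I$. Evaluating (5.3) at $\bar x$ shows that $g_i(\bar x)=0$ for $i\in I$. In particular, $0\notin I$.

Work in the ring $\mathcal O$ at $\bar x$, and let $\mathfrak a$ be generated by the $g_i$, $i\in I$. By (5.3) and (5.4), the class of

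$$F_\nu:=f-\sum_{i\in I}\lambda_i^\nu g_i$$

in $\mathcal O/\mathfrak m^k$ is negligible for each $k$. Subspaces of $\mathcal O/\mathfrak m^k$ are closed, so $f\in\mathfrak a+\mathfrak m^k$ for all $k$. Lemma 2.2 gives $f\in\mathfrak a$, and thus $F_\nu\in\mathfrak a$.

Choose $k$ with $\mathfrak a\cap\mathfrak m^k\subset\mathfrak m\mathfrak a$. Then $\mathfrak a/\mathfrak m\mathfrak a$ is a quotient of the subspace $\mathfrak a/(\mathfrak a\cap\mathfrak m^k)$ of $\mathcal O/\mathfrak m^k$. So the class of $F_\nu$ in $\mathfrak a/\mathfrak m\mathfrak a$ is negligible. The classes of the $g_i$, $i\in I$, span this space. Hence there are negligible real sequences $\delta_i^\nu$ with

$$f-\sum_{i\in I}\big(\lambda_i^\nu(\bar x)+\delta_i^\nu\big)g_i\in\mathfrak m\mathfrak a .$$

For large $\nu$, all the coefficients are positive. Therefore $f=\sum_{i\in I}\lambda_ig_i$ with $\lambda_i\in\mathcal O$ and $\lambda_i(\bar x)>0$, which is (ii).

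Finally, suppose that (ii) and CRCQ hold. Near a global solution $\bar x$, we have $a\le\lambda_i\le b$ for some constants $a,b>0$. Thus

$$\phi_0-v+(2b+a)\sum_{i=1}^m[\phi_i]_+\ \ge\ a\Big(\sum_{i\in I}|\phi_i|+\sum_{i=1}^m[\phi_i]_+\Big).$$

The system $\phi_i=0$ $(i\in I)$, $\phi_i\le0$ $(i\notin I)$ satisfies CRCQ at $\bar x$. By (ii), its solutions near $\bar x$ lie in $S_{\bar x}$. Lemma 2.3 now gives (1.2). ∎

For smooth data, the strong KKT condition of [17] at $\bar x$ says that $-\nabla\phi_0(\bar x)$ is interior to the cone generated by the active constraint gradients. For generic objectives, it describes geometric convergence with no constraint qualification.

**Corollary 5.1** *Suppose that $\Omega\cap C$ is a nonempty subset of $(0,1)^n$. For almost every $c\in\mathbb R^n$, the problem with objective $\phi_0+\langle c,\cdot\rangle$ has a unique global solution, and its errors $e_r$ decay geometrically if and only if the strong KKT condition holds at that solution.*

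*Proof* The optimal value is a finite concave function of $c$, and the solution is unique wherever this function is differentiable. The strong KKT condition implies (1.2) by [17, Theorem 3.1(i)], and hence implies geometric convergence.

Conversely, suppose that Theorem 5.1(ii) holds at a unique solution $\bar x$. Then $\bar x$ is an isolated point of one of the semialgebraic sets $\{x\in\Omega\cap C:\phi_i(x)=0\ \forall i\in I\}$. These sets have finitely many isolated points and do not depend on $c$. Differentiating the identity shows that $-\nabla\phi_0(\bar x)-c$ lies in the cone generated by the active gradients. The boundaries of these finitely many cones are null sets, which proves the claim. ∎

*Remark* CRCQ cannot simply be dropped from the last assertion of Theorem 5.1. For $\phi_0(x)=(x-\frac12)^2$ and $\phi_1=-\phi_0$, one has $e_r=0$, although the solution is not weak sharp.

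Geometric convergence also cannot be improved to finite convergence (cf. [9]). Minimize $-(x-\frac12)^2$ subject to $\frac14-x\le0$ and $x-\frac34\le0$. Both solutions satisfy the strong KKT condition. If $e_r=0$, the linear program attains its value, so $f=\sum_i\lambda_ig_i$ with $\lambda_i\in\mathcal B_r$. Each $\lambda_i$ then vanishes at $\frac14$ or at $\frac34$. Nonzero members of $\mathcal B_r$ are positive on $(0,1)$, so $f\equiv0$, which is false.
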